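\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,enumitem,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{setup}{Setup}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cD{\mathcal{D}}
\def\cS{\mathcal{S}}
\def\cL{\mathcal{L}}
\def\bw{\mathbf{w}}
\def\bz{\mathbf{z}}
\def\bd{\mathbf{d}}
\def\bg{\mathbf{g}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\be{\boldsymbol{\epsilon}}
\def\bpi{\boldsymbol{\pi}}
\def\sgn{\mathrm{sgn}}
\def\soft{\mathrm{soft}}
\def\ENS{\mathtt{ENS}}
\def\FE{\texttt{FedEPM}}

\begin{document}

\title{A Short Convergence Proof for the Exact Penalty Method in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\FE\ is a federated learning algorithm of Zhou and Li that combines an exact penalty with periodic communication, partial participation, and Laplace noise. Its convergence theorem was originally derived from a Lyapunov function. We give a shorter proof that uses no descent estimate. The clients take geometrically small steps whatever the server broadcasts, and the server's aggregation is nonexpansive. These two facts yield the full theorem under the original hypotheses. They also show that the iterates themselves converge in mean square at a geometric rate.
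\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) lets $m$ clients fit one model while their data stay local \cite{mcmahan}. If client $i$ holds data $\cD_i$ and a loss $f_i=f_i(\cdot;\cD_i)$, the goal is to solve
\begin{equation}\label{FL}
\min_{\bw\in\R^n}~\textstyle\sum_{i=1}^m f_i(\bw).
\end{equation}
Zhou and Li \cite{ZL} replace \eqref{FL} by a penalized model and design an alternating algorithm for it, called \FE. Their main theorem \cite[Theorem VI.1]{ZL} says that, for losses with Lipschitz gradients, the expected objective values converge and the successive differences of the iterates vanish in mean square. A proof has to deal with three issues.
\begin{itemize}[leftmargin=17pt]
\item[I1.] Each client linearizes its loss at the broadcast point, which is noisy and can be arbitrarily far away.
\item[I2.] The server aggregates by solving a nonsmooth problem.
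\item[I3.] The uploads held by the server are noisy and may be several rounds old.
\end{itemize}
In particular, neither the clients' step nor the server's step need decrease the objective.

\subsection{Prior arts}
\subsubsection{Descent analysis}
The only earlier proof of the theorem that we know is the one in \cite{ZL}. It establishes one perturbed descent inequality for the server and another for the clients. It then bounds the errors by telescoping sequences and absorbs them into a Lyapunov function, which is eventually nonincreasing and bounded below. We keep one observation from that proof, and verify it again: a stored upload has bounded age, so its noise is geometrically small.

\subsubsection{Summable steps}
It is a known device that a geometrically growing penalty makes the iterates a Cauchy sequence. Chan, Wang, and Elgendy \cite{chan} use it for the plug-and-play alternating direction method of multipliers, assuming bounded gradients. Huang, Mitra, and Vaidya \cite{huang} combine geometric step sizes with geometrically decaying Laplace noise on a compact domain. Closest in spirit is the recent work of Sha \emph{et al.}\ \cite{sha}, which obtains linear rates for a decentralized method with growing penalties by first bounding its iterates deterministically. That method aggregates by averaging and adds no privacy noise. We apply the same device to \FE, where the gradients and the broadcasts may both be unbounded.

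\subsubsection{Stability of aggregation}
Crandall and Tartar \cite{CT} showed that an order-preserving map commuting with the addition of constants is nonexpansive in the maximum norm. Lemma \ref{lem-server} below is an instance of their principle. It can also be read off from the median formula of Li and Osher \cite{LO}. We prove it directly, so that our argument depends on no cited result.

\subsection{Our contributions}
\begin{itemize}[leftmargin=*]
\item We prove \cite[Theorem VI.1]{ZL} in full from two short deterministic lemmas. The main point concerns I1. The proximal weight of \FE\ grows quadratically in the distance from a client to the broadcast, while the terms that move the client grow only linearly. Hence each client can be analyzed alone, without reference to the server, the noise, or the other clients. Nonexpansiveness then settles I2, and one second-moment bound settles I3.
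\item The same proof gives mean-square convergence of the whole sequence of iterates at a geometric rate. It does not need the losses to be bounded below.
\item The proof also shows what the theorem leaves open: we give a convex example in which the limit is not stationary.
\end{itemize}

\subsection{Organization}
Section \ref{sec-pre} fixes notation. Sections \ref{sec-model} and \ref{sec-alg} recall the model and the algorithm. Section \ref{sec-conv} states the convergence results, and Section \ref{sec-end} concludes. The Appendix contains the proofs.

\section{Preliminaries}\label{sec-pre}
\subsection{Notations}
Put $[m]:=\{1,\ldots,m\}$. Capital letters collect the clients' vectors, as in $W=(\bw_1,\ldots,\bw_m)$ and $Z=(\bz_1,\ldots,\bz_m)$. For a vector or a tuple of vectors, $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$ are the Euclidean, sum, and maximum norms of the list of its entries.

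The letter $C$ denotes a finite deterministic constant that may change from line to line. It may depend on the problem, the parameters, and the starting points. It never depends on the iteration, the realized noise, or the selected clients.

\subsection{Some useful functions}
Let $\sgn(t)$ be the subdifferential of $|t|$. It equals $\{t/|t|\}$ for $t\ne0$ and $[-1,1]$ for $t=0$. For $\lambda>0$, soft-thresholding is the map
\[
\soft(t,\lambda):=t-\max\{-\lambda,\min\{t,\lambda\}\}.
\]
Both act on vectors entry by entry. Thus, for each $\bv\in\R^n$,
\begin{equation}\label{soft}
\soft(\bv,\lambda)=\bv-\bu\quad\text{with}\quad\|\bu\|\le\lambda\sqrt n.
\end{equation}

\section{The Exact Penalty Model}\label{sec-model}
Fix $\lambda,\eta>0$ and let $\varphi(\bv):=\lambda\|\bv\|_1+\frac\eta2\|\bv\|^2$ be the elastic net penalty \cite{zou}. The model of \cite{ZL} minimizes
\begin{equation}\label{F}
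F(\bw,W):=\textstyle\sum_{i=1}^m\big(f_i(\bw_i)+\varphi(\bw_i-\bw)\big).
\end{equation}
A point $(\bw,W)$ is called stationary if, for some choice of $\bpi_i\in\sgn(\bw_i-\bw)$,
\begin{equation}\label{stat}
\begin{aligned}
&\nabla f_i(\bw_i)+\lambda\bpi_i+\eta(\bw_i-\bw)=0,\quad i\in[m],\\
&\textstyle\sum_{i=1}^m\big(\lambda\bpi_i+\eta(\bw_i-\bw)\big)=0.
\end{aligned}
\end{equation}
The penalty is exact in the following sense \cite[Theorem III.1]{ZL}. If $\sum_i\nabla f_i(\bw^*)=0$ and $\lambda\ge\max_i\|\nabla f_i(\bw^*)\|_\infty$, then $\bw=\bw_1=\cdots=\bw_m=\bw^*$ satisfies \eqref{stat}, as one sees by taking $\bpi_i=-\nabla f_i(\bw^*)/\lambda$.

Minimizing \eqref{F} in $\bw$ alone leads to the aggregation map
\begin{equation}\label{ens}
\ENS(Z):=\operatorname*{argmin}_{\bw\in\R^n}~\textstyle\sum_{i=1}^m\varphi(\bz_i-\bw).
\end{equation}
It is well defined by strong convexity, and $\ENS(0)=0$. We need only one further property.

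\begin{lemma}\label{lem-server}
For all $Z$ and $Z'$,
\[
\|\ENS(Z)-\ENS(Z')\|_\infty\le\|Z-Z'\|_\infty.
\]
\end{lemma}

\section{Algorithmic Framework of \FE}\label{sec-alg}
We restate \cite[Algorithm 2]{ZL}, grouping its iterations into communication rounds.

\subsection{The updates}
Fix an integer $k_0\ge1$ and put $\tau_k:=\lceil k/k_0\rceil$. (In \cite{ZL} the ceiling is written $\lfloor\cdot\rfloor$.) Client $i$ has parameters $\mu_{i,0}>0$, $c_i>0$, $\alpha_i>1$ and a given starting point $\bw_i^0$. We write
\[
\alpha:=\min_{i\in[m]}\alpha_i>1.
\]
In round $0$ we have $\cS^0=[m]$, and each client uploads $\bz_i^0=\bw_i^0+\be_i^0$. The vector $\bw^0$ is fixed arbitrarily. Round $\tau\ge1$ consists of the iterations $k=(\tau-1)k_0,\ldots,\tau k_0-1$ and runs as follows.
\begin{enumerate}[leftmargin=*]
\item The server selects $\cS^\tau\subseteq[m]$ and broadcasts
\begin{equation}\label{server}
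\bw^\tau=\ENS(Z^{\tau-1}).
\end{equation}
\item Each client $i\in\cS^\tau$ computes $\bg_i^\tau=\nabla f_i(\bw^\tau)$. For every $k$ in the round, it sets
\begin{align}
\mu_{i,k+1}&=\mu_{i,0}\big(1+c_i\|\bw_i^k-\bw^\tau\|^2\big)\alpha_i^{k+1},\label{mu}\\
\bw_i^{k+1}&=\bw^\tau+\frac{\soft\big(\mu_{i,k+1}(\bw_i^k-\bw^\tau)-\bg_i^\tau,\lambda\big)}{\eta+\mu_{i,k+1}}.\label{client}
\end{align}
It then uploads $\bz_i^\tau=\bw_i^{\tau k_0}+\be_i^\tau$.
\item Each client $i\notin\cS^\tau$ is idle: $\bw_i^{k+1}=\bw_i^k$ and $\mu_{i,k+1}=\mu_{i,k}$ throughout the round, and $\bz_i^\tau=\bz_i^{\tau-1}$.
\end{enumerate}

\subsection{The noise}
Let $\varepsilon>0$ be the privacy parameter. The sensitivity of client $i$ in round $\tau$ is
\[
\Delta_i^\tau:=\sup_{\cD_i'}\|\nabla f_i(\bw^\tau;\cD_i')-\nabla f_i(\bw^\tau;\cD_i)\|_1,
\]
where $\cD_i'$ ranges over the datasets that differ from $\cD_i$ in one entry. For $i\in\cS^\tau$, conditionally on the past, the entries of $\be_i^\tau$ are independent centered Laplace variables with scale
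\begin{equation}\label{scale}
\nu_i^\tau:=\Delta_i^\tau/(\varepsilon\mu_{i,\tau k_0}).
\end{equation}
All we use about this law is the bound
\begin{equation}\label{moment}
\E\|\be_i^\tau\|^2\le C\,\E\big[(\nu_i^\tau)^2\big],
\end{equation}
which holds under any normalization of the Laplace scale. The privacy statement \cite[Theorem V.1]{ZL} plays no role here.

\section{Convergence Analysis}\label{sec-conv}
The hypotheses are those of \cite[Assumption VI.1 and Setup VI.1]{ZL}.

\begin{assumption}\label{ass}
For each $i\in[m]$, the gradient $\nabla f_i$ is Lipschitz on $\R^n$ with constant $r_i>0$.
\end{assumption}

\begin{setup}\label{setup}
The noise is drawn according to \eqref{scale}, and there is an integer $s_0\ge1$ such that
\begin{equation}\label{cover}
\cS^{js_0+1}\cup\cdots\cup\cS^{(j+1)s_0}=[m],\quad j=0,1,2,\ldots
\end{equation}
\end{setup}

We also keep two conventions of \cite{ZL}. First, $\E$ is the expectation over the noise, with the selected sets held fixed. Second, the sensitivities $\Delta_i^\tau$, $\tau\ge0$, are bounded by a finite constant $\Delta_i^\infty$. In \cite{ZL} this is their maximum, and its finiteness is presupposed by the theorem, which concerns the sequence
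\begin{equation}\label{L}
\begin{aligned}
\cL^k&:=\E F(\bw^{\tau_k},W^k)\\
&\qquad+\sum_{i=1}^m\Big(\frac{r_i^2}{2\mu_{i,0}c_i(\alpha_i-1)\alpha_i^k}+2\phi_{i,k-1}\Big),\\
\phi_{i,k}&:=\frac{4n\lambda\Delta_i^\infty\alpha_i^{2s_0k_0}}{\varepsilon\mu_{i,0}(\alpha_i-1)\alpha_i^k}
+\frac{8n\eta(\Delta_i^\infty\alpha_i^{2s_0k_0})^2}{(\varepsilon\mu_{i,0})^2(\alpha_i^2-1)\alpha_i^{2k}}.
\end{aligned}
\end{equation}
Remark \ref{rem-sens} relaxes the second convention. Sequence \eqref{L} is the Lyapunov function of \cite{ZL}, and we record it only because it appears in the statement.

The key lemma says that every client settles down along every realization.

\begin{lemma}\label{lem-client}
Let Assumption \ref{ass} hold, and let the sets $\cS^\tau$ and the broadcasts $\bw^\tau\in\R^n$ be arbitrary. Then each sequence $\{\bw_i^k\}$ has a limit $\bw_i^\infty$, and for all $k\ge0$,
\[
\|\bw_i^k\|\le C,\qquad\|\bw_i^k-\bw_i^\infty\|\le C\alpha^{-k}.
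\]
\end{lemma}

Parts i) and ii) of the next result are \cite[Theorem VI.1]{ZL}. Part iii) is the stronger statement from which we deduce them.

\begin{theorem}\label{main}
Let Assumption \ref{ass} and Setup \ref{setup} hold, and write $X^k:=(\bw^{\tau_k},W^k)$.
\begin{itemize}[leftmargin=17pt]
\item[i)] The sequences $\{\cL^k\}$ and $\{\E F(X^k)\}$ converge to the same finite limit.
\item[ii)] As $k\to\infty$, we have $\E\|\bw^{\tau_{k+1}}-\bw^{\tau_k}\|^2\to0$ and $\E\|\bw_i^{k+1}-\bw_i^k\|^2\to0$ for every $i\in[m]$.
\item[iii)] The random point $X^\infty:=(\ENS(W^\infty),W^\infty)$ satisfies $\|X^\infty\|\le C$, and for all $k\ge1$,
\begin{align}
\E\|X^k-X^\infty\|^2&\le C\alpha^{-2k},\label{rate-X}\\
\E|F(X^k)-F(X^\infty)|&\le C\alpha^{-k}.\label{rate-F}
\end{align}
\end{itemize}
\end{theorem}

Summing \eqref{rate-X} over $k$ shows that $X^k\to X^\infty$ almost surely as well. Since $C$ does not depend on the selected sets, the bounds can also be averaged over any random selection that satisfies \eqref{cover} and is independent of the noise. The next two remarks are not needed for the proof.

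\begin{remark}\label{rem-sens}
The sensitivities depend on the broadcasts, so one may prefer to read $\Delta_i^\infty=\sup_\tau\Delta_i^\tau$ as a random variable. The proof of ii) and iii) uses them only to get $\E[(\nu_i^t)^2]\le C\alpha^{-2tk_0}$ for $i\in\cS^t$. Either of the following conditions is enough for that.
\begin{itemize}[leftmargin=17pt]
\item[a)] $\E[(\Delta_i^\infty)^2]<\infty$. This is exactly the condition for $\phi_{i,k}$ to have a finite mean.
\item[b)] $\Delta_i^t\le C(1+\|\bw^t\|^2)$ for all $t$, as for least squares or logistic losses with data in a bounded set. Indeed, for $t\ge1$, Lemma \ref{lem-client} gives
\[
1+\|\bw^t\|^2\le C\big(1+c_i\|\bw_i^{tk_0-1}-\bw^t\|^2\big),
\]
and so $\nu_i^t\le C\alpha^{-tk_0}$ by \eqref{mu}. The scale $\nu_i^0$ is a constant.
\end{itemize}
In both cases $\Delta_i^\infty$ is almost surely finite; in case b) this follows from the almost sure convergence of $\bw^t$. Hence i) also holds, with the now random $\cL^k$ converging almost surely.
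\end{remark}

\begin{remark}\label{rem-stat}
Stationarity of the limit is not claimed in \cite{ZL}, and it can fail for any given parameters. Take $m=n=1$, $w_1^0=0$, and $f_1(w)=\sqrt{1+(w-b)^2}$ with datum $b$. This loss is convex, and $|f_1'|\le1$, $r_1=1$, $\Delta_1^\tau\le2$. Summing identity \eqref{step} of the Appendix over $k$ and using $s/(1+c_1s^2)\le1/(2\sqrt{c_1})$ gives
\[
|w_1^\infty|\le R:=\frac{1+\lambda+\eta/(2\sqrt{c_1})}{\mu_{1,0}(\alpha_1-1)}.
\]
The radius $R$ does not depend on $b$. On the other hand, \eqref{stat} forces $f_1'(w_1)=0$, that is, $w_1=b$. So for $b>R$ the limit is never stationary.
\end{remark}

\section{Conclusion}\label{sec-end}
The convergence theorem for \FE\ follows from the growth of its proximal weights and the stability of its aggregation. No decrease of the objective is involved. The direct argument also yields a geometric rate, although its constant can be very large when $\alpha$ is close to $1$. By Remark \ref{rem-stat}, a guarantee of stationarity would require further hypotheses or a different rule for the weights.

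\appendix

\subsection{Proof of Lemma \ref{lem-server}}
\begin{proof}
Problem \eqref{ens} separates over coordinates, so we may take $n=1$. Let $w=\ENS(Z)$, $w'=\ENS(Z')$, and $\delta=\|Z-Z'\|_\infty$. By optimality, there are $\pi_i\in\sgn(z_i-w)$ and $\pi_i'\in\sgn(z_i'-w')$ with
\[
\sum_{i=1}^m\big(\lambda\pi_i+\eta(z_i-w)\big)=0=\sum_{i=1}^m\big(\lambda\pi_i'+\eta(z_i'-w')\big).
\]
Suppose $w>w'+\delta$. Then $z_i-w<z_i'-w'$ for every $i$, and hence $\pi_i\le\pi_i'$. The left sum is therefore strictly smaller than the right one, a contradiction. By symmetry, $|w-w'|\le\delta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem-client}}
\begin{proof}
Let iteration $k$ lie in round $\tau$, let $i\in\cS^\tau$, and put $\bd:=\bw_i^k-\bw^\tau$. By \eqref{soft} and \eqref{client}, there is $\bu$ with $\|\bu\|\le\lambda\sqrt n$ such that
\begin{equation}\label{step}
\bw_i^{k+1}-\bw_i^k=-\frac{\eta\bd+\bg_i^\tau+\bu}{\eta+\mu_{i,k+1}}.
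\end{equation}
Assumption \ref{ass} gives $\|\bg_i^\tau\|\le\|\nabla f_i(0)\|+r_i(\|\bw_i^k\|+\|\bd\|)$. Together with \eqref{mu}, this yields
\begin{equation}\label{small}
\begin{aligned}
\|\bw_i^{k+1}-\bw_i^k\|&\le\frac{C(1+\|\bw_i^k\|)(1+\|\bd\|)}{\alpha^k(1+c_i\|\bd\|^2)}\\
&\le C\alpha^{-k}(1+\|\bw_i^k\|),
\end{aligned}
\end{equation}
because $(1+s)/(1+c_is^2)$ is bounded on $s\ge0$. The final bound also holds for an idle client, whose step is zero. Hence $1+\|\bw_i^{k+1}\|\le(1+C\alpha^{-k})(1+\|\bw_i^k\|)$ for all $k$. The product $\prod_{k\ge0}(1+C\alpha^{-k})$ is finite, so $\|\bw_i^k\|\le C$. Now \eqref{small} becomes $\|\bw_i^{k+1}-\bw_i^k\|\le C\alpha^{-k}$, and summing this geometric series gives the limit and the rate.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
iii) Lemma \ref{lem-client} bounds $W^\infty$, and Lemma \ref{lem-server} with $Z'=0$ then gives $\|X^\infty\|\le C$.

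\underline{The iterates.} Fix $k\ge1$ and $i\in[m]$. Let $t\ge0$ be the last round before $\tau_k$ with $i\in\cS^t$, so that
\[
\bz_i^{\tau_k-1}=\bw_i^{tk_0}+\be_i^t.
\]
Any $2s_0$ consecutive rounds contain a full block of \eqref{cover}. Therefore $t\ge\tau_k-2s_0$, and so $tk_0\ge k-2s_0k_0$. Since $i\in\cS^t$, we have $\mu_{i,tk_0}\ge\mu_{i,0}\alpha^{tk_0}$, and \eqref{scale} gives $\nu_i^t\le C\alpha^{-tk_0}$. By Lemma \ref{lem-client} and \eqref{moment},
\begin{align*}
\E\|\bz_i^{\tau_k-1}-\bw_i^\infty\|^2&\le2\E\|\bw_i^{tk_0}-\bw_i^\infty\|^2+2\E\|\be_i^t\|^2\\
&\le C\alpha^{-2tk_0}\le C\alpha^{-2k}.
\end{align*}
By \eqref{server} and Lemma \ref{lem-server}, it follows that
\begin{align*}
\E\|\bw^{\tau_k}-\ENS(W^\infty)\|^2&\le n\,\E\|Z^{\tau_k-1}-W^\infty\|^2\\
&\le C\alpha^{-2k}.
\end{align*}
This and Lemma \ref{lem-client} prove \eqref{rate-X}.

\underline{The objective.} Put $e_k:=\|X^k-X^\infty\|$. The function $F$ is the sum of the Lipschitz function $\lambda\sum_i\|\bw_i-\bw\|_1$ and a function with Lipschitz gradient. As $\|X^\infty\|\le C$, that gradient has norm at most $C(1+e_k)$ on the segment from $X^\infty$ to $X^k$. Hence
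\[
|F(X^k)-F(X^\infty)|\le C(e_k+e_k^2).
\]
Taking expectations and using \eqref{rate-X} with $\E e_k\le(\E e_k^2)^{1/2}$ proves \eqref{rate-F}.

i) The variable $F(X^\infty)$ is bounded, so \eqref{rate-F} shows that $\E F(X^k)$ tends to the finite number $\E F(X^\infty)$. By definition \eqref{L}, we have $0\le\cL^k-\E F(X^k)\le C\alpha^{-k}$, so $\cL^k$ has the same limit.

ii) Both quantities are at most $\E\|X^{k+1}-X^k\|^2\le2\E e_{k+1}^2+2\E e_k^2$, which tends to zero by \eqref{rate-X}.
\end{proof}

\end{document}
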